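\documentclass[a4paper]{article}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{times}

\title{A short proof of the complexity bound for polyhedral classification in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\BlackBox{\hspace*{\fill}\vrule width 4pt height 4pt depth 0pt}
\newcommand{\inprod}[2]{\langle #1,#2 \rangle}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ labelled points in the unit ball of a Hilbert space that are separated with margin $\gamma$ by an intersection of $t$ halfspaces. Chubanov proved that a consistent intersection of $t$ halfspaces can be found in time $m^{O(t\gamma^{-2}\lceil\log_m(\gamma^{-1})\rceil)}$. We give a self-contained proof in two short paragraphs. It yields the stronger bound $O(m\gamma^{-2}t^{4t\gamma^{-2}+3})$, which is linear in $m$. The argument also covers improper separation, and it leads to PAC guarantees that need neither discretization nor a smooth kernel.
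\end{abstract}

\section{Introduction}

The problem of polyhedral separation asks for an intersection of $t$ halfspaces, or $t$-polyhedron, that contains the positive points of a sample and none of the negative ones. It is NP-hard already for $t=2$ \cite{Megiddo}, so one usually assumes that some solution has a margin $\gamma$. The main theorem of Chubanov \cite[Theorem 1]{Chubanov} says that a solution can then be found deterministically, in any Hilbert space, in time
\begin{equation}\label{old-bound}
m^{O(t\gamma^{-2}\lceil\log_m(\gamma^{-1})\rceil)},
\end{equation}
where $m$ is the size of the sample and $0<\gamma<1$.

His proof, the only one we know of, builds a search tree of subsets of the sample and solves a linear system at each node by a warm-started version of von Neumann's algorithm. It needs a convergence analysis of that solver, a potential on the tree, three lemmas on partitions, tree width and correct paths, and an argument about subsequences of iterations.

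{\bf Our results and related work.} Two changes reduce all of this to one lemma. First, we use only halfspaces whose boundary is pushed against the positive points. No positive point is then ever misclassified, and a single vector addition takes the place of the solver. Second, we branch on which of the $t$ halfspaces should exclude a given negative point, instead of branching on the point. The whole proof consists of Lemma \ref{update-lemma} and Theorem \ref{proper-theorem}, and it uses nothing beyond the Cauchy--Schwarz inequality. The bounds compare as follows:
\begin{itemize}
\item Chubanov \cite{Chubanov}:
\begin{itemize}
\item Proper separation: time (\ref{old-bound}).
\item Improper separation (more than $t$ halfspaces allowed): time $O(m(2t\gamma^{-2})^{4\gamma^{-2}})$, with $O((8t\gamma^{-2})^{4\gamma^{-2}})$ halfspaces.
\item PAC learning in infinite dimension: for smooth kernels on a compact subset of $\mathbb{R}^s$, with a sample size depending on $s$.
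\end{itemize}
\item This paper:
\begin{itemize}
\item Proper separation: time $O(m\gamma^{-2}t^{4t\gamma^{-2}+3})$, which is $m^{O(t\gamma^{-2})}$.
\item Improper separation: time $O(m(et)^{4\gamma^{-2}})$, with at most $(et)^{4\gamma^{-2}}$ halfspaces.
\item Proper PAC learning in any Hilbert space, with a sample of size $O(\varepsilon^{-1}(t\gamma^{-2}\log(2t)+\log(\delta^{-1})))$.
\end{itemize}
\end{itemize}
The theorem in \cite{Chubanov} is worded as a bound for one particular algorithm. The appendix shows that our counting argument also proves it in that form, again without the logarithmic factor. Nothing else depends on the appendix.

The ingredients are known, and our contribution is their combination. Lemma \ref{update-lemma} is Novikoff's perceptron argument \cite{Novikoff}. We apply it to differences of positive and negative points, as is customary in computing the distance between two polytopes \cite{GJ}. Trying all sequences of indices is the device of B\u{a}doiu, Har-Peled and Indyk \cite{BHI} for $k$-center clustering. The Polyceptron of Manwani and Sastry \cite{MS} also runs $t$ perceptrons, but it picks the one to update by a heuristic and comes without a convergence proof. Our improper algorithm is Chubanov's with a simpler update. The PAC bounds use the argument for stable compression schemes of Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ}, which was applied to a single perceptron in \cite{HK}.

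In Euclidean spaces, proper learners based on random projection were given by Arriaga and Vempala \cite{AV} and by Gottlieb, Kaufman, Kontorovich and Nivasch \cite{GKKN}. The latter runs in time $m^{O(t\gamma^{-2}\log(\gamma^{-1}))}$ and, unlike Chubanov's algorithm or ours, guarantees a margin for its output. The same paper shows that a nearly exponential dependence on $t\gamma^{-2}$ is necessary for proper separation under the Exponential Time Hypothesis. Improper learners with other trade-offs appear in \cite{KS,GK,PV}.

\section{Preliminaries}

Let $\mathcal{H}$ be a real Hilbert space and write $[t]=\{1,\ldots,t\}$. Halfspaces are the sets $\{z:\inprod{h}{z}+d\ge0\}$. We allow $h={\bf 0}$, so $\mathcal{H}$ and $\emptyset$ count as halfspaces.

{\bf Instance space.} Instances are points of a set $\mathcal{X}$ in the unit ball of $\mathcal{H}$, and each instance $x$ has a label $y(x)\in\{-1,1\}$. A sample $X$ is a list of $m\ge2$ instances, and the word ``first'' always refers to the order of this list. The positive and negative points of $X$ form the sets $X^+$ and $X^-$. A set is \emph{consistent} if it contains $X^+$ and is disjoint from $X^-$.

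{\bf Large margins and polyhedra.} Let $h_1,\ldots,h_t$ be unit vectors. The polyhedron defined by $\inprod{h_i}{z}+d_i\ge0$, $i\in[t]$, \emph{$\gamma$-separates} $X$ if it contains $X^+$ and $X^-$ is the union of the sets
\[
X_i^-=\{x\in X^-:\inprod{h_i}{x}+d_i\le-\gamma\}.
\]
This is the definition in \cite{Chubanov}, except that we allow equality. It requires no margin on the positive side. All that we use is the consequence
\begin{equation}\label{gap}
\inprod{h_i}{p-x}\ge\gamma\qquad\text{for all } p\in X^+,\ x\in X_i^-.
\end{equation}
The algorithms do not know the vectors $h_i$ or the sets $X_i^-$. Since the unit ball has diameter $2$, we take $0<\gamma\le2$, and we put
\[
n=\lfloor4\gamma^{-2}\rfloor\ge1.
\]
One halfspace per negative point is enough, so $t$ can be replaced by $\min\{t,m\}$. We therefore assume $t\le m$.

{\bf Machine-learning framework.} In Section \ref{pac-section}, the entries of $X$ are drawn independently from a distribution on $\mathcal{X}$ for which the label and the inner product are measurable. The error of a set $F$ is the probability of drawing a positive point outside $F$ or a negative point inside $F$.

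{\bf Model of computation.} As in \cite{Chubanov}, an inner product or an arithmetic operation has unit cost.

\section{Linear separation in Hilbert spaces}

For $w\in\mathcal{H}$, let $p(w)$ be the first point of $X^+$ that minimizes $\inprod{w}{\cdot}$, and let
\[
H(w)=\{z\in\mathcal{H}:\inprod{w}{z}\ge\inprod{w}{p(w)}\}.
\]
This halfspace contains $X^+$ for every $w$. To \emph{update $w$ by a negative point $x$} means to replace $w$ by
\[
w+p(w)-x.
\]
(If $X^+$ is empty, we set $H(w)=\emptyset$, and no update ever occurs.) We store the numbers $\inprod{w}{z}$, $z\in X$, along with $w$. Finding $p(w)$, listing $X\cap H(w)$ and making an update then take time $O(m)$.

\begin{lemma}\label{update-lemma}
Fix $i\in[t]$. Start with $w={\bf 0}$ and repeatedly update $w$ by a point of $X_i^-\cap H(w)$. Then at most $n$ updates can be made.
\end{lemma}
{\bf Proof.} The added vector $v=p(w)-x$ has $\|v\|\le2$. Also, $\inprod{w}{v}\le0$ because $x\in H(w)$, and $\inprod{h_i}{v}\ge\gamma$ by (\ref{gap}). So an update increases $\|w\|^2$ by at most $4$ and $\inprod{h_i}{w}$ by at least $\gamma$. After $k$ updates,
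\[
k\gamma\le\inprod{h_i}{w}\le\|w\|\le2\sqrt{k},
\]
which gives $k\le4\gamma^{-2}$. \BlackBox

\section{Proper polyhedral separation in Hilbert spaces}

Algorithm \ref{proper-algorithm} keeps $t$ vectors. While their halfspaces have a negative point in common, it updates one of the vectors by that point. A sequence $\sigma$ says which one, and all sequences are tried.

\begin{algorithm}[ht]
\caption{\bf Proper separation}\label{proper-algorithm}
\begin{algorithmic}
\STATE{{\bf Input:} $X$, $t$ and $\gamma$.}
\FORALL{$\sigma\in[t]^{tn+1}$}
\STATE{$w_1,\ldots,w_t:={\bf 0}$}
\FOR{$k=1,\ldots,tn+1$}
\STATE{$F:=H(w_1)\cap\cdots\cap H(w_t)$}
\STATE{If $F\cap X^-=\emptyset$, return $F$.}
\STATE{Update $w_{\sigma_k}$ by the first point $x_k$ of $F\cap X^-$.}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{proper-theorem}
If some $t$-polyhedron $\gamma$-separates $X$, then Algorithm \ref{proper-algorithm} returns a consistent $t$-polyhedron in time
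\[
O\big(m\gamma^{-2}t^{4t\gamma^{-2}+3}\big).
\]
This is at most $m^{O(t\gamma^{-2})}$, and so it is within the bound (\ref{old-bound}).
\end{theorem}
{\bf Proof.} Every $F$ contains $X^+$, so any returned polyhedron is consistent. The point $x_k$ depends only on $\sigma_1,\ldots,\sigma_{k-1}$. Hence we can choose $\sigma$, term by term, so that $x_k\in X^-_{\sigma_k}$ whenever $x_k$ is defined. For this $\sigma$, each $w_i$ is updated only by points of $X_i^-\cap H(w_i)$. By Lemma \ref{update-lemma} there are at most $tn$ updates in all, so one of the $tn+1$ steps returns $F$.

There are $t^{tn+1}$ sequences, each with at most $tn+1$ steps of cost $O(tm)$. The total is $O(mn\,t^{tn+3})$, which is $O(m^{6tn})$ because $t\le m$ and $n\le m^n$. \BlackBox

\medskip
This completes the proof of the main theorem. If more than $t$ halfspaces are allowed, there is no need to guess which vector to update. Algorithm \ref{improper-algorithm} updates a copy of every vector and keeps the original too. Its list $W_j$ holds the vectors obtained by $j$ updates.

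\begin{algorithm}[ht]
\caption{\bf Improper separation}\label{improper-algorithm}
\begin{algorithmic}
\STATE{{\bf Input:} $X$ and $\gamma$.}
\STATE{Let $W_0$ consist of ${\bf 0}$ and let $W_1,\ldots,W_n$ be empty.}
\WHILE{$F=\bigcap_{j=0}^n\bigcap_{w\in W_j}H(w)$ meets $X^-$}
\STATE{Let $x$ be the first point of $F\cap X^-$.}
\FOR{$j=n,n-1,\ldots,1$}
\STATE{Append $w+p(w)-x$ to $W_j$ for every $w\in W_{j-1}$.}
\ENDFOR
\ENDWHILE
\STATE{Return $F$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{improper-theorem}
If some $t$-polyhedron $\gamma$-separates $X$, then Algorithm \ref{improper-algorithm} stops after at most $tn$ iterations. It returns a consistent intersection of at most $(et)^n$ halfspaces in time $O(m(et)^n)$.
\end{theorem}
{\bf Proof.} For the analysis, follow $t$ vectors $w_1,\ldots,w_t$, all initially ${\bf 0}$. When the algorithm picks $x$, choose $i$ with $x\in X_i^-$ and update $w_i$ by $x$. We claim that after its $j$th update $w_i$ lies in $W_j$. Indeed, if $w_i\in W_j$ is about to be updated, then $x\in F\subseteq H(w_i)$. Thus Lemma \ref{update-lemma} applies and gives $j+1\le n$, and the algorithm appends the updated vector to $W_{j+1}$. Each $w_i$ is therefore updated at most $n$ times, so there are at most $tn$ iterations.

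By Pascal's rule, $W_j$ has $\binom{k}{j}$ entries after $k$ iterations. The number of vectors is thus at most
\[
\sum_{j=0}^n\binom{tn}{j}\le t^n\Big(1+\frac1t\Big)^{tn}\le(et)^n.
\]
It takes time $O(m)$ to create a vector $w$ and to strike out the negative points outside $H(w)$. The remaining work, $O(m+n)$ per iteration, is within the stated bound. \BlackBox

\medskip
{\em Remark.} Since $(e/u)^u\le e$ for all $u>0$, we have $(et)^n\le e^4(t\gamma^{-2})^{4\gamma^{-2}}$. So Theorem \ref{improper-theorem} gives both bounds of \cite[Theorem 2]{Chubanov}, including the constant in the exponent.

\section{PAC polyhedral classification}\label{pac-section}

Both algorithms build their output from a number of sample points that does not grow with $m$. This is enough for learning, whatever the dimension of $\mathcal{H}$.

\begin{corollary}
Suppose that some $t$-polyhedron $\gamma$-separates $\mathcal{X}$, and let $\varepsilon,\delta\in(0,1/2)$. A sample of size $O(\varepsilon^{-1}(D+\log(\delta^{-1})))$ suffices for the output to have error at most $\varepsilon$ with probability at least $1-\delta$, where
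\begin{itemize}
\item $D=t\gamma^{-2}\log(2t)$ for Algorithm \ref{proper-algorithm};
\item $D=(et)^{4\gamma^{-2}}$ for Algorithm \ref{improper-algorithm}.
\end{itemize}
\end{corollary}
{\bf Proof.} We follow \cite{BHMZ}. By a \emph{run} we mean Algorithm \ref{proper-algorithm} restricted to one sequence $\sigma$, or the whole of Algorithm \ref{improper-algorithm}. The number of runs is $N=t^{tn+1}$ or $N=1$, respectively. A run \emph{selects} the negative points by which it updates and the points $p(w)$ of all vectors $w$ that occur in it. A run that returns a polyhedron selects at most $r$ entries of $X$, where $r=2tn+1$ or $r=2\lfloor(et)^n\rfloor$, respectively. Deleting unselected entries does not change such a run: each selected entry is still the first candidate at its step, and the final polyhedron still contains no negative point.

Let $m\ge2\varepsilon^{-1}(3r+\ln(N/\delta))$, and cut $X$ into $2r$ consecutive blocks of at least $\lfloor m/(2r)\rfloor$ entries each. By the above, the output is returned by some run on some $r$ of the blocks, and it classifies the other $r$ blocks correctly. Now fix a run and $r$ blocks. The polyhedron returned, if there is one, is independent of the other blocks, which hold at least $m/2-r$ entries. The probability that it has error above $\varepsilon$ and yet classifies them correctly is at most $(1-\varepsilon)^{m/2-r}$. By the union bound, the output has error above $\varepsilon$ with probability at most
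\[
N\binom{2r}{r}(1-\varepsilon)^{m/2-r}\le Ne^{3r-\varepsilon m/2}\le\delta.
\]
In both cases $r+\ln N=O(D)$. \BlackBox

\medskip
If $\mathcal{H}$ has finite dimension, the usual VC bounds for $t$-polyhedra apply to Algorithm \ref{proper-algorithm} as well. For Algorithm \ref{improper-algorithm} our sample bound is exponential in $\gamma^{-2}$, as is the one derived in \cite{Chubanov}.

\section{Summary}

When a $\gamma$-separating $t$-polyhedron exists, at most $4t\gamma^{-2}$ perceptron updates lead to a consistent one, and each update involves one of only $t$ choices. Trying all choices proves Chubanov's bound, in time linear in the size of the sample.

\section{Appendix}

\subsection{Chubanov's separation algorithm}

We restate Algorithms 1 and 2 of \cite{Chubanov}. Let $0<\gamma<1$ and write $\bar{x}=y(x)(x,1)\in\mathcal{H}\times\mathbb{R}$, so that $\|\bar{x}\|^2\le2$. A \emph{state} is either empty, with halfspace $\mathcal{H}$, or a pair $S=(h,d)$, with halfspace $\{z:\inprod{h}{z}+d\ge0\}$.

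The subroutine $\mathrm{LP}(S,A)$ first replaces $S$, if it is empty, by $\bar{x}$ for some $x\in A$. Then, while some $x\in A$ has $\inprod{S}{\bar{x}}\le0$, it replaces $S$ by the point of least norm on the segment $[S,\bar{x}]$. We call each replacement a \emph{step}. As soon as $\|S\|<\gamma/2$, the call fails and its result is discarded.

The separation algorithm keeps a family $\mathcal{A}$ of subsets of $X$, each stored with a state. It starts with $X^+$ and the empty state. If the halfspaces of at most $t$ members of $\mathcal{A}$ have a consistent intersection, an iteration returns it. Otherwise the iteration calls $\mathrm{LP}(S,A\cup\{x\})$ for each set $A$ and state $S$ stored at its start, and each negative point $x$ in the halfspace of $S$. After a successful call, $A\cup\{x\}$ is stored with the resulting state, which replaces any earlier state of that set.

The analysis in \cite[Section 4]{Chubanov} takes the margin on both sides of each hyperplane:
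\begin{equation}\label{two-sided}
\inprod{(h_i,d_i)}{\bar{x}}\ge\gamma\qquad\text{for all } i\in[t],\ x\in X^+\cup X_i^-.
\end{equation}
Unlike our algorithms, this one needs that reading of the hypothesis. For $\mathcal{H}=\mathbb{R}$, $X^+=\{1\}$, $X^-=\{0\}$ and $\gamma=0.9$, every call reaches the norm $1/\sqrt5<\gamma/2$ and fails.

\subsection{Running time}

\begin{theorem}
If some $\gamma$-separating $t$-polyhedron satisfies (\ref{two-sided}), then Chubanov's algorithm returns a consistent $t$-polyhedron in time $m^{O(t\gamma^{-2})}$.
\end{theorem}
{\bf Proof.} We begin with the two standard estimates for von Neumann's algorithm. First, a state reached from the empty state in $j$ steps has $\|S\|^2\le2/j$. This holds for $j=1$, and it passes from $j$ to $j+1$ because $\inprod{S}{\bar{x}}\le0$ gives
\[
\Big\|\frac{jS+\bar{x}}{j+1}\Big\|^2\le\frac{2j+2}{(j+1)^2}=\frac{2}{j+1}.
\]
So a stored state results from at most $q=\lfloor8\gamma^{-2}\rfloor$ steps, and no call makes more than $q+1$ steps. Each call adds at most one negative point and makes at least one step. Hence each member of $\mathcal{A}$ consists of $X^+$ and at most $q$ negative points, and $|\mathcal{A}|\le(m+1)^q$.

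Second, a call on a set $A\subseteq X^+\cup X_i^-$ never fails. Its states $S$ are convex combinations of the vectors $\bar{x}$, $x\in A$. If $X^+$ is empty, the last coordinate of $S$ is $-1$. Otherwise the $i$th hyperplane passes between two points of the unit ball, so $|d_i|\le1$, and (\ref{two-sided}) gives $\|S\|\ge\gamma/\sqrt2$.

Now we count as in Theorem \ref{proper-theorem}. At the start of an iteration, let $A_i$ be a largest member of $\mathcal{A}$ contained in $X^+\cup X_i^-$. The halfspace of $A_i$ contains $X^+$ and no negative point of $A_i$. If the iteration does not return, these $t$ halfspaces share a negative point $x$, say $x\in X_i^-$. Then $x\notin A_i$, and the larger set $A_i\cup\{x\}$ is stored. Thus $\sum_i|A_i\cap X^-|$ increases. This sum never exceeds $tq$, so there are at most $tq+1$ iterations. Each takes time polynomial in $m$, $t$, $q$ and $(m+1)^{tq}$, which proves the bound. \BlackBox

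\end{document}
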